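# Even Less Is MuRE: Capturing Rule Bases by Appending Digits

Claude

*Autonomous unpublished manuscript*

## Abstract

Region-based knowledge graph embeddings make it possible to ask exactly which rules a model can express. Charpenay and Schockaert (2025) answered this question for the region-based variant of MuRE: on a bounded domain, it can capture the consequences of a set of closed path rules, and no other closed path rules, provided that all non-trivial consequences are regular. Their argument takes ten lemmas and a calculus of compositions and convex closures. In this paper, we give a short, self-contained proof of the full result. We read rule bodies as numerals, in such a way that the regions in each coordinate are nested. A relation can then be represented by the largest body that entails it, and the proof reduces to three elementary inequalities. The construction also uses fewer coordinates than the original one.

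## 1 Introduction

A knowledge graph (KG) stores facts as labelled edges between entities. Missing edges can often be inferred from rules, such as

$$\textit{born-in}(X,Y)\wedge \textit{city-of}(Y,Z)\to \textit{native-of}(X,Z).$$

An embedding model that is meant to support such inferences should be able to represent a rule base without also enforcing rules that do not follow from it.

For MuRE (Balazevic et al., 2019), this is the subject of the main theorem of Charpenay and Schockaert (2025, Proposition 2). In each coordinate, a relation is represented by a band between two parallel lines. The theorem says that, on a bounded domain, such bands can exactly capture any set of closed path rules whose non-trivial consequences never mention a relation twice. The difficulty is that several rule bodies may entail the same relation. Its band has to contain the regions of all these bodies, and a band that does so may contain the regions of other bodies as well. Much of the original proof is spent on controlling this effect.

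We give a proof in which the effect does not arise. In each coordinate, the regions that we attach to rule bodies are totally ordered by inclusion, so the union of finitely many of them is one of them. We therefore need no convex closures, no recursion over the rule base and no "sufficiently small" constants. Moreover, one counterexample construction refutes all unwanted rules, whether or not they are regular.

## 2 Related Work

Gutiérrez-Basulto and Schockaert (2018) studied which rules can be captured when relations are arbitrary convex regions. Later models use simpler shapes, such as boxes (Abboud et al., 2020), parallelograms (Pavlovic and Sallinger, 2023) and octagons (Charpenay and Schockaert, 2024). The octagon paper proves the analogue of the theorem considered here, under the same regularity condition. Since octagons are not in general bands, it does not directly yield the result for MuRE. Pavlovic et al. (2025) capture other classes of rule bases by comparing different coordinates. They associate a formal language with each head relation, as we do below.

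The closest work is the original proof (Charpenay and Schockaert, 2025, Appendix A.4), which is the only earlier proof for MuRE that we are aware of. We keep several of its ideas: rescaling the domain, using only one side of each band, devoting a coordinate to each ordering of relations, and letting slopes record the length of a body while offsets record its order. We use none of its lemmas. Appendix A.3 compares the two arguments.

Our remaining tools are classical. Reading words as numerals, so that concatenation becomes composition of affine maps, is a standard device in the study of matrix semigroups (Paterson, 1970). Interpreting symbols as increasing functions, so that rules become inequalities, is the method of polynomial interpretations from term rewriting (Lankford, 1979). Our contribution is to adapt these devices so that the regions are nested and all contain a common point on the diagonal.

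## 3 MuRE Regions

**Preliminaries** Let $\mathcal R$ be a finite set of $m\ge1$ relations. Entities are represented by points of a *box* $Z=Z_1\times\dots\times Z_n$, where $Z_i=[z_i^-,z_i^+]$ and $z_i^-<z_i^+$. A *MuRE region* is a set of the form

$$\{(x,y)\in\mathbb R^2\mid u^-\le \lambda y-x\le u^+\},\tag{1}$$

with $u^-,u^+,\lambda\in\mathbb R$. The definitions in this section follow Charpenay and Schockaert (2025).

**Definition 1** (Relation embedding). *A relation embedding $\tau$ assigns MuRE regions $\tau_1(r),\dots,\tau_n(r)$ to every $r\in\mathcal R$. For $\mathbf e,\mathbf f\in Z$, we write $\tau\models r(\mathbf e,\mathbf f)$ if $(e_i,f_i)\in\tau_i(r)$ for all $i$.*

**Closed Path Rules** A *word* is a non-empty finite sequence of relations. It is *repetition-free* if no relation occurs in it twice. For a word $t_1\cdots t_p$ and a relation $s$, we write $t_1\cdots t_p\subseteq s$ for the closed path rule

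$$t_1(X_0,X_1)\wedge\dots\wedge t_p(X_{p-1},X_p)\to s(X_0,X_p).$$

We write $\mathcal K\models\rho$ if the set of rules $\mathcal K$ classically entails the rule $\rho$.

**Definition 2** (Capturing rules). *The embedding $\tau$ captures $t_1\cdots t_p\subseteq s$ if, for all $\mathbf e_0,\dots,\mathbf e_p\in Z$ with $\tau\models t_j(\mathbf e_{j-1},\mathbf e_j)$ for $j=1,\dots,p$, we have $\tau\models s(\mathbf e_0,\mathbf e_p)$.*

**Definition 3** (Regular rules). *The rule $t_1\cdots t_p\subseteq s$ is regular if $t_1,\dots,t_p,s$ are pairwise distinct. A rule of the form $s\subseteq s$ is trivial.*

## 4 Expressivity Results

Let $D$ be the number of repetition-free words, so that

$$D=\sum_{k=1}^m\frac{m!}{(m-k)!}<3\cdot m!.$$

We prove the theorem of Charpenay and Schockaert (2025) in the following form, which makes the dimension explicit.

**Proposition 1.** *Let $\mathcal K$ be a set of closed path rules such that every closed path rule entailed by $\mathcal K$ is trivial or regular. For every $n\ge D$ and every box $Z\subseteq\mathbb R^n$, there is a relation embedding that captures a closed path rule $\rho$ if and only if $\mathcal K\models\rho$.*

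The original construction uses $(m+1)^m$ coordinates. This exceeds $D$, because a repetition-free word is determined by the position of each relation in it, with position $0$ for absent relations.

The proof, given in Appendix A.1, rests on the fact that $987654321$ is the largest number with distinct non-zero decimal digits. We use one coordinate for each repetition-free word $w=r_1\cdots r_k$. In that coordinate, $r_1,\dots,r_k$ stand for the digits $k,\dots,1$ in base $k+1$, and a word acts on a number by appending its digits. A word that contains some other relation also incurs a small penalty. Thus $w$ beats every other repetition-free word. Each relation is represented by the best body that entails it, so it keeps up with $w$ only if $w$ itself entails it.

To illustrate this, let $\mathcal K=\{ba\subseteq s,\ acb\subseteq s\}$ and $w=ab$. The base is $3$ and the coordinate ranges over $[0,27]$. The construction gives the following regions:

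$$a:\ y\le 3x+2,\qquad b:\ y\le 3x+1,\qquad c:\ y\le x-\tfrac{x}{27},\qquad s:\ y\le 9x+7-\tfrac{x}{27}.$$

Both rules of $\mathcal K$ hold. The points $1,5,16$, which read $1,12,121$ in base $3$, refute the unwanted rule $ab\subseteq s$.

The original statement leaves the choice of $n$ implicit. The next observation, which is not needed for Proposition 1, confirms that $n$ has to be allowed to grow with the number of relations.

**Proposition 2.** *For every box $Z\subseteq\mathbb R^n$, there is a set $\mathcal K$ over $16n+2$ relations, satisfying the hypothesis of Proposition 1, such that every relation embedding that captures $\mathcal K$ also captures a closed path rule not entailed by $\mathcal K$.*

## 5 Conclusions

We have given a short proof that MuRE regions can exactly capture rule bases whose non-trivial consequences are regular. When rule bodies are read as numerals, their regions are nested, and closing a relation under the rules amounts to taking a maximum. Regularity is needed only to ensure that the bodies over which this maximum is taken are repetition-free.

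## Limitations

We cover the same rule bases as the original theorem. In particular, the proof does not apply to transitivity, or to rules with inverse relations. The construction needs factorially many coordinates and very large slopes, and we do not claim that these bounds are optimal or that such embeddings would be found by training.

## A Proof of Expressivity Results

### A.1 Proof of Proposition 1

We only use constraints of the form $y\le ax+c$ with $a>0$. On a bounded square $Z_i^2$, such a constraint agrees with a region (1): take $\lambda=1/a$, $u^+=c/a$, and any $u^-\le u^+$ below the minimum of $\lambda y-x$ on the square. Applying the same increasing affine map to $x$ and $y$ preserves the form of the constraint. We may therefore rescale each $Z_i$ to an interval of our choice.

#### A.1.1 Words as Numerals

Fix a repetition-free word $w=r_1\cdots r_k$, and put $B=k+1$ and $M=B^{k+1}$. Give $r_1,\dots,r_k$ the base-$B$ digits $k,\dots,1$, respectively, and call all other relations *foreign*.

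Given a word $v$, delete its foreign relations and read what remains as a numeral. Let $N(v)$ be the value of this numeral and $\ell(v)$ its number of digits, both being $0$ if nothing remains. Let $\delta(v)=1$ if $v$ contains a foreign relation, and $\delta(v)=0$ otherwise. Define

$$g_v(x)=B^{\ell(v)}x+N(v),\qquad f_v(x)=g_v(x)-\delta(v)\,\frac{x}{M}.$$

Both functions are affine with positive slope, and map $[0,\infty)$ into itself. The function $g_v$ appends the digits of $v$, so $g_{vv'}=g_{v'}\circ g_v$. The penalty $x/M$ is chosen to be zero at $0$, positive at $1$, and at most $1$ on $[0,M]$.

**Lemma 1.** *For all words $v,v'$, either $f_v\le f_{v'}$ on $[0,M]$ or $f_{v'}\le f_v$ on $[0,M]$.*

*Proof.* No digit is zero, so $\ell(v)$ is a non-decreasing function of $N(v)$. If $N(v)<N(v')$, we therefore have $f_v\le g_v\le g_{v'}-1\le f_{v'}$ on $[0,M]$, and symmetrically if $N(v')<N(v)$. If $N(v)=N(v')$, then $g_v=g_{v'}$, and $f_v-f_{v'}$ is one of the functions $0$, $x/M$ and $-x/M$. □

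**Lemma 2.** *For all words $v,v'$ and all $x\ge0$, we have $f_{v'}(f_v(x))\le f_{vv'}(x)$.*

*Proof.* If $\delta(v)=1$, then, as $g_{v'}$ has slope at least $1$,

$$f_{v'}(f_v(x))\le g_{v'}\Big(g_v(x)-\frac xM\Big)\le g_{vv'}(x)-\frac xM=f_{vv'}(x).$$

If $\delta(v)=0$, then $f_v(x)=g_v(x)\ge x$, and so

$$f_{v'}(f_v(x))=g_{vv'}(x)-\delta(v')\frac{g_v(x)}M\le g_{vv'}(x)-\delta(v')\frac xM=f_{vv'}(x).\qquad\square$$

**Lemma 3.** *For every repetition-free word $v$, we have $f_v(1)\le g_w(1)<M$, and the first inequality is strict unless $v=w$.*

*Proof.* The number $g_w(1)$ has $k+1$ digits, so it is less than $M$. The numeral of $w$ lists all non-zero digits in decreasing order, which makes it the unique largest numeral with distinct non-zero digits. Hence $f_v(1)\le g_v(1)\le g_w(1)$. If both inequalities are equalities, then $v$ has no foreign relation and has the same numeral as $w$, which means that $v=w$. □

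#### A.1.2 Capturing Rule Bases

For $s\in\mathcal R$, let $L(s)$ be the set of words $v$ with $\mathcal K\models v\subseteq s$. This set contains $s$. By hypothesis, all its words are repetition-free, so it is finite.

**Construction** Since $n\ge D$, we can label the coordinates with repetition-free words so that every such word is used. In a coordinate labelled $w$, we use the functions defined from $w$ above and rescale the interval to $[0,M]$. For each relation $s$, Lemma 1 lets us choose a word $\hat s\in L(s)$ such that $f_{\hat s}\ge f_v$ on $[0,M]$ for all $v\in L(s)$. In this coordinate, we represent $s$ by the constraint

$$y\le f_{\hat s}(x).\tag{2}$$

**Entailed Rules Are Captured** Suppose that $\mathcal K\models t_1\cdots t_p\subseteq s$, and fix a coordinate. Since $\mathcal K$ also entails each rule $\hat t_j\subseteq t_j$, we have $\hat t_1\cdots\hat t_p\in L(s)$. Let $x_0,\dots,x_p\in[0,M]$ satisfy $x_j\le f_{\hat t_j}(x_{j-1})$ for all $j$. Using monotonicity, Lemma 2 repeatedly, and the choice of $\hat s$, we obtain

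$$x_p\le (f_{\hat t_p}\circ\dots\circ f_{\hat t_1})(x_0)\le f_{\hat t_1\cdots\hat t_p}(x_0)\le f_{\hat s}(x_0).$$

This holds in every coordinate, so the rule is captured.

**No Other Rules Are Captured** Suppose that $v=t_1\cdots t_p\notin L(s)$. Let $w$ be obtained from $v$ by keeping only the first occurrence of each relation. In one coordinate labelled $w$, consider the points

$$x_0=1,\qquad x_j=\min\{M,\ g_{t_j}(x_{j-1})\}\quad(j=1,\dots,p).$$

They lie in $[0,M]$. They also satisfy the body of the rule: $t_j$ is not foreign and belongs to $L(t_j)$, so

$$x_j\le g_{t_j}(x_{j-1})=f_{t_j}(x_{j-1})\le f_{\hat t_j}(x_{j-1}).$$

Once the sequence reaches $M$ it stays there, so $x_p=\min\{M,g_v(1)\}$. We now apply Lemma 3 to $\hat s$.

- If $v$ is repetition-free, then $w=v\ne\hat s$, and hence $x_p=g_w(1)>f_{\hat s}(1)$.
- Otherwise $v$ has at least $k+1$ digits, where $k$ is the length of $w$. Then $g_v(1)\ge B^{k+1}=M$, and hence $x_p=M>f_{\hat s}(1)$.

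In both cases $(x_0,x_p)$ violates the constraint (2) for $s$. Extend $x_0,\dots,x_p$ to points of $Z$ by setting all other coordinates to $0$. The pair $(0,0)$ satisfies every constraint (2), so these points satisfy the body of $v\subseteq s$ but not its head. This proves Proposition 1. □

### A.2 Proof of Proposition 2

Take relations $r_j,s_j$ for $j=1,\dots,8n+1$, and let $\mathcal K=\{r_j\subseteq s_l\mid j\ne l\}$. This set entails no further non-trivial closed path rules. Suppose that $\tau$ captures $\mathcal K$, and write $P_i(r)=\tau_i(r)\cap Z_i^2$. If some $P_i(r_j)$ is empty, then $r_j\subseteq s_j$ is captured vacuously. Otherwise, capturing $\mathcal K$ means that $P_i(r_j)\subseteq P_i(s_l)$ for all $i$ and all $j\ne l$.

For each side of each square $Z_i^2$ that meets $\bigcup_jP_i(r_j)$, consider the two outermost points of this union on that side. For each of these points, mark one relation $r_j$ such that $P_i(r_j)$ contains it. At most $8n$ relations are marked, so some $r_l$ is unmarked.

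The set $P_i(r_l)$ is a union of segments with endpoints on the boundary of the square. It therefore lies in the convex hull of the sets $P_i(r_j)$ with $r_j$ marked, and hence in the convex set $P_i(s_l)$. As this holds for every $i$, the non-entailed rule $r_l\subseteq s_l$ is captured. □

### A.3 Comparison with the Original Construction

Charpenay and Schockaert (2025) derive formulas for the vertices, compositions and closures of bounded regions (their Lemmas 2–5 and Propositions 9–10). They define the embedding recursively, and track slopes and offsets through the closures by structural induction (their Lemma 7). They then treat three kinds of unwanted rules separately (their Lemmas 8–10).

In our proof, Lemma 1 removes the closures, and with them the recursion and the structural induction. The single inequality of Lemma 2 replaces the exact composition formulas. The sequence $x_0,\dots,x_p$ handles all three kinds of unwanted rules.

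The penalty term also avoids two problems with the original construction as written. There, a relation that is irrelevant to a coordinate is initially given the segment $[0,1]\times\{0\}$. First, this segment is not the intersection of a region (1) with the unit square. Second, its composition with a region lying in $x>0$ is empty, so that some bodies cannot be satisfied and rules with these bodies are captured vacuously. Our constraints (2) all define MuRE regions on the square, and they are all satisfied by $(0,0)$, so every body can be satisfied.
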